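# The Exact Regret of Optimally Tuned Optimistic Proximal Policy Optimization in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhong and Zhang (2023) gave an $\tilde O(d^{3/4}H^2K^{3/4})$ regret bound for OPPO+, an optimistic and batched form of proximal policy optimization, in adversarial linear MDPs with full information. Here $d$ is the feature dimension, $H$ the horizon and $K$ the number of episodes. Later work reached $\sqrt K$ regret by changing the algorithm, which left open whether the exponent $3/4$ belongs to OPPO+ or only to its analysis. We show that it belongs to the algorithm. Against adaptively chosen linear rewards, the best tuning of OPPO+ has worst-case regret
$$\tilde\Theta\big(\sqrt d\,H^2K^{3/4}\big)$$
when $H\ge8$, $d\gtrsim H+\log K$ and $K$ is polynomially large in $d$. The lower bound holds for every batch size, stepsize, confidence radius and regularizer. It rests on an example in which the adversary uses value clipping to store the noise of the learner's dataset in the learner's own policy. We also show that if adaptively chosen rewards may be nonlinear, as the original model allows, then every tuning has linear regret.

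## 1 Introduction

Proximal policy optimization (PPO) (Schulman et al., 2017) is among the most widely used methods in reinforcement learning. Its optimistic variants (Cai et al., 2020; Shani et al., 2020) combine an exponential-weights update with an estimated Q-function that is raised by a bonus and then clipped. In linear MDPs (Jin et al., 2020) this design is hard to analyze. The policy depends on a sum of many clipped functions, and it is evaluated on the data that produced it.

Zhong and Zhang (2023) address this by updating only $L$ times and enlarging the bonus by a factor $\sqrt L$. Their algorithm, OPPO+, has a regret bound of order $K^{3/4}$. The enlarged bonus comes from a union bound over all policies that the algorithm might produce. One could therefore hope that a sharper argument, with different parameters, gives $\sqrt K$.

We determine how much can be gained in this way: a factor $d^{1/4}$, and nothing in $H$ or $K$.

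| | Algorithm | Bound | Regret |
|---|---|---|---|
| Zhou et al. (2021) | any | lower | $\Omega(dH^{3/2}\sqrt K)$ |
| Cassel and Rosenberg (2024) | contracted features | upper | $\tilde O(d^{3/2}H^2\sqrt K)$ |
| Zhong and Zhang (2023) | OPPO+, their tuning | upper | $\tilde O(d^{3/4}H^2K^{3/4})$ |
| Theorem 3.1 | OPPO+, every tuning | lower | $\tilde\Omega(d^{1/2}H^2K^{3/4})$ |
| Theorem 3.2 | OPPO+, retuned | upper | $\tilde O(d^{1/2}H^2K^{3/4})$ |

*Table 1: Regret for linear rewards with full information, in the regime (2.1).*

Our contributions are the following.

- We prove that no tuning of OPPO+, including the unbatched one, improves on $\sqrt dH^2K^{3/4}$ by more than logarithmic factors.
- We give a tuning that attains this rate, using a covering argument with two scales.
- We show that some restriction on the rewards is necessary. If they are both adaptive and nonlinear, every tuning has regret $\Omega(K)$.

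### 1.1 Challenges and Our Novelties

**Challenge 1: A Large Policy Class Need Not Be Used.** A lower bound on a covering number says nothing about the policies that are actually played. To defeat a confidence radius $\beta$, the played policy must match the sampling noise at about $N=\beta^2/H^2$ states. For us $N$ is as large as $\sqrt K$, while a linear reward has only $d$ parameters.

**Novelty 1: Writing into the Policy through the Clip.** Clipping turns a linear estimate into a ramp function. By choosing rewards at later steps, the adversary adds about $d$ ramps of its choice to the log-odds of the policy in each update. A Fourier expansion then writes any sign pattern on $N$ states within $\tilde O(\sqrt{N/d}/(\alpha H))$ updates, for a sufficiently small stepsize $\alpha$. Once the noise is stored, the learner never tries an action that has the same transition as its alternative and a higher reward.

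**Challenge 2: Covering Every Tuning.** The algorithm has four parameters, and its estimation errors accumulate in the policy over as many as $K$ updates.

**Novelty 2: Idle Batches and Feedback.** Unless the bonus is too small to explore at all, a batch whose rewards all equal one produces a constant Q-function. Such batches let the adversary pause the policy while data accumulate, observe the errors made so far, and correct them. This gives enough control to obtain tight costs for large $\beta$, small $\alpha$ and large $\alpha$.

### 1.2 Related Works

**Policy Optimization in Linear MDPs.** Sherman et al. (2024) identify clipping as the cause of the large covering number, and obtain $\sqrt K$ regret by replacing it with a warm-up phase. Cassel and Rosenberg (2024) use feature contraction instead and allow adaptive linear losses. Liu et al. (2023) collect fresh data, and Lin et al. (2026) project onto log-linear policies. Efficient $\sqrt K$ algorithms are now known even under bandit feedback (Liu et al., 2026; Kulkarni et al., 2026; Levy et al., 2026). All of these are upper bounds for other algorithms. The only published lower bound we know that applies to OPPO+ is the minimax bound in Table 1.

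**Overfitting and Memorization.** Overfitting a reused sample with a function built from that sample is a basic idea of adaptive data analysis (Hardt and Ullman, 2014; Dwork et al., 2015). Building two-layer networks from Fourier expansions goes back to Barron (1993). Bubeck et al. (2020) study memorization of $N$ labels with total weight about $\sqrt N$. Our task is to make OPPO+ build such a network through its own noisy updates. Our upper bound uses the lazy covariance updates of Abbasi-Yadkori et al. (2011), as Sherman et al. (2024) do, but only inside the analysis.

## 2 Preliminaries

**Notations.** Let $[x]_0^u=\min\{u,\max\{0,x\}\}$, $\|x\|_M=\sqrt{x^\top Mx}$, $\sigma(z)=1/(1+e^{-z})$ and $\iota=\log K$. The symbols $c,C,O(\cdot),\lesssim,\asymp$ involve absolute constants only.

**Linear MDPs.** An episode has $H$ steps and starts at a fixed state $x_1$. The learner knows features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$. The transitions are $\mathcal P_h(\cdot\mid x,a)=\phi(x,a)^\top\mu_h(\cdot)$ for unknown signed measures with $\||\mu_h|(\mathcal S)\|_2\le\sqrt d$. We write $\mathbb P_hV(x,a)$ for the expectation of $V$ at the next state.

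**Interaction Process and Learning Objective.** Before episode $k$, an adversary chooses rewards $r_h^k:\mathcal S\times\mathcal A\to[0,1]$. They are revealed in full after the episode. As in Zhong and Zhang (2023), the adversary is *adaptive*: it may use the earlier trajectories. The rewards are *linear* if $r_h^k=\phi^\top\theta_h^k$ with $\|\theta_h^k\|_2\le\sqrt d$. If $V_1^{\pi,k}$ is the value of $\pi$ under $r^k$, and $\pi_k$ is the policy played in episode $k$, then
$$\mathrm{Regret}(K)=\max_\pi\sum_{k=1}^K\big(V_1^{\pi,k}(x_1)-V_1^{\pi_k,k}(x_1)\big).$$

**Parameter Regime.** Throughout, for a sufficiently large absolute constant $C_0$,
$$H\ge8,\qquad d\ge C_0(H+\iota),\qquad K\ge d^{20}.\tag{2.1}$$
In particular, $d$ and $\iota$ exceed any absolute constant that we need. We have not optimized $C_0$ or the exponent $20$.

## 3 Algorithm and Main Results

A *tuning* of OPPO+ consists of a batch size $B\in\{1,\dots,K\}$, a stepsize $\alpha>0$, a radius $\beta\ge0$ and a regularizer $\lambda>0$. There are $L=\lfloor K/B\rfloor$ full batches and possibly one incomplete batch. Let $\bar r^{\,i}$ be the average reward in batch $i$, with $\bar r^{\,0}=0$.

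**Policy Improvement.** Throughout batch $i$ the algorithm plays
$$\pi_h^i(\cdot\mid x)\propto\exp\Big(\alpha\sum_{j<i}Q_h^j(x,\cdot)\Big).$$

**Policy Evaluation.** At the start of batch $i$ it sets $V_{H+1}^i=0$ and computes, for $h=H,\dots,1$,
$$\Lambda_h^i=\lambda I+\sum_\tau\phi_h^\tau(\phi_h^\tau)^\top,\qquad w_h^i=(\Lambda_h^i)^{-1}\sum_\tau\phi_h^\tau V_{h+1}^i(x_{h+1}^\tau),$$
$$Q_h^i=\bar r_h^{\,i-1}+\Big[\phi^\top w_h^i+\beta\|\phi\|_{(\Lambda_h^i)^{-1}}\Big]_0^{H-h},\qquad V_h^i(x)=\langle Q_h^i(x,\cdot),\pi_h^i(\cdot\mid x)\rangle.$$
Here $\phi_h^\tau=\phi(x_h^\tau,a_h^\tau)$, and $\tau$ ranges over the episodes of earlier batches. We call the clipped term the *continuation* and $H-h$ its *ceiling*.

**Theorem 3.1 (Lower Bound).** *For every tuning, there are a finite linear MDP with $|\mathcal A|=2K^2$ and an adaptive adversary with linear rewards such that, with probability at least $1/2$,*
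$$\mathrm{Regret}(K)\ge c\,\sqrt d\,H^2K^{3/4}/\log^3K.$$

**Theorem 3.2 (Upper Bound).** *Fix $\delta\in(0,1)$. Let $B=\lceil d\sqrt K\rceil$, $\alpha=1/(H\sqrt L)$, $\lambda=1$ and $\beta=CHK^{1/4}\sqrt{\log(K/\delta)}$. Suppose the rewards are linear and adaptive, or arbitrary and fixed in advance. Then, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\lesssim\sqrt d\,H^2K^{3/4}\log(K|\mathcal A|/\delta).$$

**Theorem 3.3 (Nonlinear Adaptive Rewards).** *For every tuning, there are a finite linear MDP with $|\mathcal A|=2K^2$ and an adaptive adversary with rewards in $[0,1]$ such that $\mathrm{Regret}(K)\ge cK$ with probability at least $1/2$.*

The proofs are in §4, §C and §B.2, respectively.

**Remark 3.4 (Tightness).** Theorems 3.1 and 3.2 match in $d$, $H$ and $K$, up to logarithmic factors, for polynomially large action sets. In our examples each state has at most two distinct actions. The remaining actions are copies, which set the initial policy. The lower bound concerns OPPO+ and not the learning problem: the algorithm of Cassel and Rosenberg (2024) has regret of order $\sqrt K$ on the same examples.

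**Remark 3.5 (The Original Guarantee).** The main theorem of Zhong and Zhang (2023) is stated for adaptive rewards that need not be linear. Theorem 3.3 shows that it fails in this generality. Their covering argument treats the average reward as a fixed function. This is valid for rewards fixed in advance, and it extends to linear rewards by covering $\theta$. In the linear case, Lemma 4.2 below shows that their bound is tight for their choice of $\beta$.

## 4 Proof of Theorem 3.1

Fix a tuning. Let $\mathfrak R$ be the supremum of all $R$ such that some instance of the kind in Theorem 3.1 has regret at least $R$ with probability at least $1/2$. We use four lemmas. The first says that the bonus must dominate the bias of ridge regression.

**Lemma 4.1.** *We have $\mathfrak R\ge K/2$ unless*
$$\beta\ge\tfrac12H\sqrt{\lambda d}.\tag{4.1}$$

*Proof.* See §A.1. ∎

The second charges for a large bonus and for slow updates.

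**Lemma 4.2.** *Under (4.1),*
$$\mathfrak R\gtrsim H\min\{K,\beta\sqrt{dK}\}\qquad\text{and}\qquad\mathfrak R\gtrsim H\min\{K,B\lceil1/\alpha\rceil\}.$$

*Proof.* See §A.3. ∎

The third charges for fast updates.

**Lemma 4.3.** *Suppose (4.1) holds and $L\ge8$. Then $\mathfrak R\gtrsim K\min\{\alpha,1\}$. If also $\alpha\le H^{-2}$ and $\beta\le HK^{1/4}$, then*
$$\alpha H^3K\lesssim\mathfrak R+HB+\beta H^{3/2}\sqrt K.$$

*Proof.* See §A.4. ∎

These three lemmas are consistent with $\sqrt K$ regret. The fourth rules it out, by showing that the radius must grow with the total stepsize $\alpha L$.

**Lemma 4.4 (Overfitting).** *Suppose (4.1) holds, $L\ge8$, and*
$$\beta\le HK^{1/4},\qquad\alpha\beta\le\sqrt d,\qquad\beta\le\alpha LH^2\sqrt d/\iota^6.\tag{4.2}$$
*Then $\mathfrak R\gtrsim K/\iota^3$.*

*Proof.* See §B.3. ∎

Let $R=c_0\sqrt dH^2K^{3/4}/\iota^3$ for a small absolute constant $c_0$, and suppose that $\mathfrak R\le R$. The constants hidden below do not depend on $c_0$. By (2.1), $R\le c_0K/(H^2\iota^3)$. Hence Lemma 4.1 gives (4.1), and Lemma 4.2 gives
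$$\beta\lesssim\frac{R}{H\sqrt{dK}}=\frac{c_0HK^{1/4}}{\iota^3},\qquad B\lceil1/\alpha\rceil\lesssim\frac RH.$$
It follows that $\beta\le HK^{1/4}$, $L\ge8$ and $\alpha L\gtrsim HK/R$.

The first part of Lemma 4.3 now gives $\alpha\le H^{-2}$. Since $H\le d$, the second part gives $\alpha H^3K\lesssim R$. Therefore
$$\alpha\beta\lesssim c_0^2\sqrt d,\qquad\frac{\alpha LH^2\sqrt d}{\iota^6}\gtrsim\frac{HK^{1/4}}{c_0\iota^3}.$$
For small $c_0$, all of (4.2) holds. Lemma 4.4 then gives $\mathfrak R\gtrsim K/\iota^3$, which contradicts $\mathfrak R\le c_0K/\iota^3$. Thus $\mathfrak R>R$. ∎

## 5 Conclusion

Against adaptive linear rewards, optimally tuned OPPO+ has regret $\tilde\Theta(\sqrt dH^2K^{3/4})$ in the regime (2.1). The large policy class created by clipping causes actual overfitting, so $\sqrt K$ regret requires more than a different choice of the four parameters. Our lower bound uses the adaptivity of the adversary. We do not determine the best exponent for rewards fixed in advance, the rate when $d$ is smaller than $H$ or $\log K$, or the effect of parameters that vary over time.

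## A Missing Proofs of Main Theorem

Two of our examples contain one *special* action, at a state where all other actions are identical. If its Q-estimate has never exceeded theirs, its probability is at most $1/|\mathcal A|$. By a union bound over episodes,
$$\Pr\big(\text{it is played in an episode where its probability is at most }1/|\mathcal A|\big)\le\frac1{2K}.\tag{A.1}$$

### A.1 Proof of Lemma 4.1

Take states $x_1,x_+,x_-$. The special action at $x_1$ and all actions at $x_+$ have feature $e_1/\sqrt{d-1}$. All other pairs have feature $e_2$. Let $\mu_h=(\sqrt{d-1}\,\delta_{x_+},\delta_{x_-},0,\dots,0)$. All rewards are $1$, except that feature $e_2$ earns $0$ at step $H$. The norm conditions hold, and the special action is better by $1$.

If (4.1) fails, then $b:=\beta/\sqrt{\lambda(d-1)}\le H-2$. Until the special action is played, its continuation equals $b$.

Suppose $e_2$ has been observed $n$ times at step $h$, and put $s=\lambda/(n+\lambda)$. If the next state has estimated value $v\le H-h$, the continuation of $e_2$ is
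$$\min\{H-h,\ (1-s)v+\sqrt s\,\beta/\sqrt\lambda\}\ge\min\{v,b\}.$$
From the second batch on, backward induction gives $V_h(x_-)\ge\min\{H-h,b\}$. So the ordinary actions at $x_1$ have continuation at least $b$. This also holds in the first batch, where $s=1$. By (A.1), with probability at least $1/2$ the special action is never played and always has probability at most $1/|\mathcal A|$. The regret is then at least $K/2$. ∎

### A.2 A Common Framework

Assume (4.1) in the rest of §A and in §B.

**Features.** We take $\phi=\psi/\sqrt2$, where $\psi=(p,z)$ is padded with zeros. Here $p$ is a probability vector on at most $d/8$ *main* coordinates, and $z\in[-1,1]$ is a *null* coordinate. At each step, each main coordinate is assigned a next-state distribution and, in each episode, a reward in $[0,1]$. The transition and reward of a pair are the $p$-averages of these. The null coordinate affects neither. All norm conditions of §2 hold.

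OPPO+ is unchanged if we use the features $\psi$ and the regularizer $\lambda'=2\lambda$, and we do so. Then (4.1) reads $\beta\ge H\sqrt{\lambda'd/8}$.

Coordinates are reused across steps. Rewards are constant within a batch, and unspecified rewards equal $1$. A state with two choices divides $\mathcal A$ equally between them, unless one choice is a special action.

**Idle Batches.** A batch is *idle* if all its rewards are $1$. It contributes no regret against any policy.

**Lemma A.1.** *If $i=1$ or batch $i-1$ is idle, then each $Q_h^i$ is constant. Hence $\pi^{i+1}=\pi^i$.*

*Proof.* Let $\mathbf 1$ be the indicator of the main coordinates, so that $\psi^\top\mathbf 1=1$ for every feature. Suppose all regression targets at step $h$ equal $u=H-h$, which is vacuous for $i=1$. Then
$$\psi^\top w=u(1-\lambda'\psi^\top\Lambda^{-1}\mathbf 1)\ge u-H\sqrt{\lambda'd/8}\,\|\psi\|_{\Lambda^{-1}}.$$
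So every continuation is at its ceiling. Backward induction on $h$ completes the proof. ∎

**Simple Coordinates and Wires.** A main coordinate $j$ is *simple* at step $h$ if its transition is deterministic and $(e_j,0)$ is the only step-$h$ feature that involves it. With count $n$ and next-state estimate $v\in[0,H-h]$, its continuation is
$$F_n(v)=\min\Big\{H-h,\ \frac{nv}{n+\lambda'}+\frac\beta{\sqrt{n+\lambda'}}\Big\}.$$
Since $H\sqrt{\lambda'}\le\beta/2$,
$$v\le\min\Big\{H-h,\ v+\frac{\beta}{2\sqrt{n+\lambda'}}\Big\}\le F_n(v)\le v+\frac\beta{\sqrt n}.\tag{A.2}$$
Moreover, $F_n(v)$ is $1$-Lipschitz in $v$, and its slope in $n$ is at most $\beta n^{-3/2}$ in absolute value. A *wire* is a path that runs to step $H$ and has its own simple coordinate at each step.

**Rounds.** Every adversary begins with a *warm-up* of $\lfloor L/2\rfloor$ idle batches. If $L\ge8$, the warm-up contains at least $K/4$ episodes. Except in §A.3, it is followed by $T=2\lfloor L/8\rfloor\asymp L$ *rounds*. Each round is an active batch followed by an idle batch. All later episodes are idle.

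If batch $i$ is active, Lemma A.1 gives $\pi^{i+1}=\pi^i$. Thus $Q^{i+1}$ evaluates the policy of batch $i$ on the rewards of batch $i$, using $k=iB$ episodes of data. We call it the estimate $Q$ of the round. The next round's policy is proportional to $\pi^i\exp(\alpha Q)$. The adversary knows $\pi^i$ and $k$ when it chooses the rewards.

### A.3 Proof of Lemma 4.2

Let $D=\lfloor d/8\rfloor-2$. Concatenate $\lfloor H/3\rfloor$ copies of the following three steps, and finish with a wire if steps remain.

1. A hub moves to each of two forced states with probability $1/4$, and to each of $D$ choice states with probability $1/(2D)$.
2. One *good* coordinate leads to a state called high. It is shared by the first forced state and by one action of every choice state. The second forced state and the *bad* action of each choice state have their own coordinates, which lead to a state called low.
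3. High and low have their own coordinates, and both lead to the next hub.

In all full batches after the warm-up, low has reward $1-\Delta$. These batches contain at least $K/4$ episodes, and every estimate built from their rewards uses at least $K/4$ episodes of data.

By Chernoff bounds, the following holds with probability at least $1/2$. In all these estimates, the good and high coordinates have counts at least $K/20$, and each choice state has been visited at most $K/D$ times. This event can be defined through the moves of the hubs, which do not depend on the policy.

Put $\epsilon=\beta\sqrt{20/K}$. At a choice state with ceiling $u$, (A.2) shows that the good continuation is at most $\min\{u,V(\mathrm{low})+\Delta+2\epsilon\}$. The bad continuation is at least
$$\min\Big\{u,\ V(\mathrm{low})+\frac\beta{2\sqrt{K/D+\lambda'}}\Big\}.$$
If $\lambda'\le K/D$, the last fraction is at least $2\epsilon+c\beta\sqrt{d/K}$. Otherwise it is at least $H\sqrt d/8\ge H$, and the bad continuation is at its ceiling. In both cases,
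$$Q(\mathrm{good})-Q(\mathrm{bad})\le\max\{0,\ \Delta-c\beta\sqrt{d/K}\}.$$

An episode in which every bad action has probability at least $1/4$ costs $\Omega(H\Delta)$ against the policy that always chooses good. With $\Delta=\min\{1,c\beta\sqrt{d/K}\}$, this holds in every full batch after the warm-up. With $\Delta=1$, it holds in the first $\min\{\lceil L/2\rceil,\lceil1/\alpha\rceil\}$ of them, where the log-odds of good are at most $1$. These choices give the two claims. ∎

### A.4 Proof of Lemma 4.3

For the first claim, take a single path with two choices at step $H$. Their rewards are $(1,0)$ in odd rounds and $(0,1)$ in even rounds. Over the active batches of two rounds, a fixed action earns $B$ and the learner earns $B(3/2-\sigma(\alpha))$. The regret is $TB(\sigma(\alpha)-1/2)/2\gtrsim K\min\{\alpha,1\}$.

**The MDP.** For the second claim, let $J=\lfloor H/2\rfloor$. For $2\le h\le J$, a state $s_h$ at step $h$ has two choices. *Stay* leads to $s_{h+1}$, and *exit* leads to a wire of its own. The state $s_{J+1}$ starts a wire. From $x_1$, a uniform index $\ell\in\{2,\dots,J\}$ is drawn, and a deterministic path leads to $s_\ell$ at step $\ell$.

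All coordinates after step 1 are simple, and there are at most $H$ per step. During the warm-up each is used with probability at least $1/H$. So with probability at least $1/2$, all counts are at least $K/(8H)$ afterwards. Put $\epsilon=\beta\sqrt{8H/K}$ and $\xi=H\epsilon\le1/16$. By (A.2), after step 1 the estimate of each round exceeds the true Q-function of that round's policy by an amount in $[0,\xi]$.

**The Adversary.** Let $Z_h$ be the current log-odds of exiting at $s_h$, and let $A=H/16$. Set $Z_{h,t}^*=(-1)^h\alpha A$ for odd $t$, and $Z_{h,t}^*=0$ for even $t$.

In round $t$, all rewards outside the exits and their wires are $1/2$. Working backwards in $h$, the adversary gives exit $h$ and its wire a common reward such that the true advantage of exit over stay is
$$\tilde G_h=(Z_{h,t}^*-Z_h)/\alpha.$$
The estimated advantage $G_h$ is within $\xi$ of $\tilde G_h$, so $|Z_h-Z_{h,t}^*|\le\alpha\xi$ after the round. By induction on $t$,
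$$|\tilde G_h-(-1)^{h+t+1}A|\le\xi,\qquad|G_h|\ge A/2,\qquad|Z_h|\le2\alpha A\le1.$$

We check that the required rewards exist. The true value of $s_h$ exceeds the baseline $(H-h+1)/2$ by $\sum_{h'=h}^J\sigma(Z_{h'})\tilde G_{h'}$. The terms are within $\xi/2+\alpha A^2\le1/16$ of an alternating sequence $\pm A/2$. So the sum is at most $H/16$ in absolute value. The required value of the exit is therefore within $H/16+2A<H/4$ of the baseline, and a common reward in $[0,1]$ attains it.

**The Regret.** The function $\Phi(z)=\log(1+e^z)$ satisfies $\Phi'=\sigma$, and $\Phi''\ge1/6$ on $[-1,1]$. Hence
$$\Phi(Z_h+\alpha G_h)-\Phi(Z_h)\ge\alpha\sigma(Z_h)G_h+\alpha^2A^2/48.$$
Since $T$ is even, the final value of $|Z_h|$ is at most $\alpha$. Summing over rounds gives $\sum_t\sigma(Z_h)G_h\le1-\alpha TA^2/48$.

The learner's true value at $s_\ell$ is at most its estimate. By (A.2), that estimate is at most
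$$\frac{H-\ell+1}2+H\epsilon+\sum_{h=\ell}^J\sigma(Z_h)G_h.$$
Always staying earns the baseline. Averaging over $\ell$, we obtain
$$\mathrm{Regret}(K)\ge B\Big(\frac J2\Big(\frac{\alpha TA^2}{48}-1\Big)-TH\epsilon\Big).$$
Since $TB\asymp K$, the claim follows. ∎

## B Proof of the Overfitting Lemma

Assume $L\ge8$. We first show that regret is large once the step-3 value estimate matches the sampling noise. We then show how the adversary brings this about.

### B.1 From Overfitting to Regret

Fix an amplitude $A\in(0,H]$, a set $X$ of $N$ step-3 states, and a number $n$, such that
$$N\ge C_1(\beta+H)^2/A^2,\qquad4N\le n\le K/4.\tag{B.1}$$
Here $C_1$ is a large absolute constant. By (4.1), $\lambda'\le n$. From $x_1$ the process moves to one of the following step-2 states.

| State | Probability | Feature $\psi$ |
|---|---|---|
| decision | $1/4$ | special action $(e_2,1)$, all others $(e_1,0)$ |
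| auxiliary | $1/4$ | $(e_2,0)$ |
| probe $+$, probe $-$ | $n/(2K)$ each | $(e_3,+1)$, $(e_3,-1)$ |
| calibration | the rest, at least $1/4$ | $(e_4,0)$ |

Coordinates 1 and 2 lead to the same wire, whose rewards are always $1$. Coordinate 3 leads to a uniform state of $X$. Coordinate 4 is specified later, and its branch contains no choices.

Let $S_k(x)$ be the number of visits to $x$ through probe $+$, minus the number through probe $-$, in the first $k$ episodes. Let $k_0$ be the length of the warm-up. Define $f(x)=\operatorname{sign}S_{k_0}(x)$, with $\operatorname{sign}0=1$. Let $n_\pm$ be the probe counts after $k$ episodes, and put $\bar n=nk/K$.

**Lemma B.1.** *There is an event $\mathcal E$ of probability at least $0.9$ on which, for all $k_0\le k\le K$, the auxiliary state has count at least $K/20$ and*
$$|2n_\pm-\bar n|\le C\sqrt n,\qquad\sum_x|S_k(x)|\le C\sqrt{Nn},\qquad\sum_xf(x)S_k(x)\ge\sqrt{Nn}/8.$$

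*Proof.* All these quantities are functions of i.i.d. draws that do not depend on the policy. The auxiliary count follows from a Chernoff bound, and the first inequality from Kolmogorov's inequality. The second follows from Doob's inequality, because $\sum_x|S_k(x)|$ is a submartingale with mean at most $\sqrt{Nn}$.

For the third, let $v=\mathbb ES_{k_0}(x)^2\ge n/(4N)\ge1$. Then $\mathbb ES_{k_0}(x)^4\le v+3v^2\le4v^2$, so Hölder's inequality gives $\mathbb E|S_{k_0}(x)|\ge\sqrt v/2$. Thus $\sum_x|S_{k_0}(x)|$ has mean at least $\sqrt{Nn}/4$.

Resampling one episode changes this sum by at most $2$, and changes it with probability at most $2n/K$. By the Efron–Stein inequality its variance is at most $4n$. After $k_0$, the process $\sum_xf(x)S_k(x)$ is a martingale whose increments have total variance at most $n$. By Chebyshev's and Kolmogorov's inequalities it stays above $\sqrt{Nn}/4-C\sqrt n$ with probability at least $0.99$. This suffices because $N\ge C_1$. ∎

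**Lemma B.2.** *There is an absolute constant $c_1>0$ with the following property. Suppose the adversary designates $\Omega(L)$ rounds as reading rounds. Suppose that on $\mathcal E\cap\mathcal E'$, where $\Pr(\mathcal E')\ge0.9$, the estimate of each reading round satisfies*
$$\max_{x\in X}|V_3(x)-v_0+Af(x)|\le c_1A\tag{B.2}$$
*for some $v_0\in[0,H]$, which may depend on the round. Then the step-2 rewards can be chosen so that, with probability at least $1/2$,*
$$\mathrm{Regret}(K)\ge cK\min\{1,A\sqrt{N/n}\}-nH.$$
*The term $nH$ can be omitted if the probe branch contains no choices.*

*Proof.* Consider a reading round, and suppose the special action has not been played. The two probe features are orthogonal eigenvectors of $\Lambda_2$, with eigenvalues $2n_\pm+\lambda'$. Let $\Sigma_\pm$ be the sum of $V_3$ over the observed successors of probe $\pm$. The regression weight of the null coordinate is
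$$w_0=\frac{\Sigma_+}{2n_++\lambda'}-\frac{\Sigma_-}{2n_-+\lambda'}=\frac{\sum_xS_k(x)V_3(x)}{\bar n+\lambda'}+O\Big(\frac H{\sqrt n}\Big).$$
By Lemma B.1 and (B.2),
$$\sum_xS_k(x)V_3(x)\le CH\sqrt n-(1/8-Cc_1)A\sqrt{Nn}.$$
The bonus of the special action is $O(\beta/\sqrt n)$, and the weight of coordinate 2 is at most $H-2$. Take $c_1$ small and $C_1$ large. By (B.1), the continuation of the special action is then at most $H-2-\Delta$, where $\Delta=\min\{1,cA\sqrt{N/n}\}$.

By (A.2), the continuation of the ordinary actions is always at its ceiling $H-2$. Give coordinate 1 the step-2 reward $1-\Delta$ in the active batch of each reading round, and reward $1$ otherwise. The estimate of the special action then never exceeds that of the others while it is unplayed. By (A.1), with probability at least $1/2$ it is never played and always has probability at most $1/|\mathcal A|$.

A policy that plays the special action gains at least $\Delta/8$ in each of $\Omega(K)$ episodes. It loses at most $Hn/K$ per episode on the probe branch, and nothing if that branch has no choices. ∎

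### B.2 Proof of Theorem 3.3

If (4.1) fails, or $L<8$, or $\beta\ge c\sqrt K$, apply Lemma 4.1 or Lemma 4.2. Otherwise take $A=1/2$, $N=\lceil4C_1(\beta+H)^2\rceil$ and $n=4N$. For small $c$, (B.1) holds.

Let all states of $X$ share one simple coordinate, which leads to a wire with rewards $1$. Let coordinate 4 lead to another such wire. In every active batch, give $x\in X$ the nonlinear reward $(1-f(x))/2$. By (A.2),
$$V_3(x)=H-3+\tfrac12-\tfrac12f(x).$$
So every round can be a reading round, and Lemma B.2 gives regret $\Omega(K)$. ∎

### B.3 Proof of Lemma 4.4

We now obtain (B.2) with linear rewards. Set
$$A=(\sigma(1)-\tfrac12)(H-3)/4\asymp H,\qquad N_0=\lceil C_1(\beta+H)^2/A^2\rceil\lesssim\sqrt K.$$
Both cases below have $n\lesssim\iota^6\sqrt K$ and satisfy (B.1).

**Step 1: Setting the Value of a Wire.** Consider at most $d/16$ wires starting at step $h\in\{3,4\}$, and put $u=H-h+1$. Suppose each is entered through the calibration state with probability $q\ge1/d$ per episode, and otherwise only through the probes. On $\mathcal E$ there are at most $2n$ probe visits. By Hoeffding's inequality, outside a further event of probability $0.01$, all wire counts and all calibration counts equal $qk+O(\iota^6\sqrt K)$ for all $k\ge k_0$.

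Give all steps of a wire a common reward $\rho$, and compute its estimated value as if its count were $qk$. The result is continuous in $\rho$. By (A.2), it equals $u$ at $\rho=1$ and is at most $H\beta\sqrt{4d/K}\le u/2$ at $\rho=0$. So the adversary can aim at any target in $[u/2,u]$. By the Lipschitz bounds on $F_n$, the actual estimate misses the target by at most
$$O\big(H\beta(K/d)^{-3/2}\iota^6\sqrt K\big)=O(K^{-1/3}).\tag{B.3}$$

If $N_0\le d/16$, this already suffices. Take $N=N_0$ and $n=4N$. Let each $x\in X$ start its own wire, and let coordinate 4 lead to a uniform state of $X$. In every round, aim at $\frac34(H-2)-Af(x)$. Lemma B.2 gives regret $\Omega(K)$.

**Step 2: The Memory States.** From now on $N_0>d/16$, which implies $\beta\ge H$. Let $D=\lfloor d/(100\iota)\rfloor$, and let $m$ be the least integer with $D2^m\ge N_0$. Set
$$X=\{1,\dots,D\}\times\{0,1\}^m,\qquad N=D2^m,\qquad n=\iota^6N,\qquad u=H-3.$$
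Define $\gamma=\beta/\sqrt{2n}$ and $\Gamma=\beta/\sqrt{\bar n+\lambda'}$. The number $\Gamma$ depends on the round but is deterministic. We have
$$1\le m\le\iota,\qquad N\asymp\frac{\beta^2}{H^2},\qquad2^m\asymp\frac{\iota N}d,\qquad\gamma\le\Gamma\le3\gamma,\qquad\gamma\asymp\frac H{\iota^3}.\tag{B.4}$$

At step 3 there are $4mD\le d/16$ main coordinates $y=(j,s,l,b)$, where $j\le D$, $s\in\{+,-\}$, $l\le m$ and $b\in\{0,1\}$. Coordinate $y$ leads to its own wire, starting at step 4.

A state $(j,\omega)\in X$ has two choices, $+$ and $-$. Choice $s$ has feature $(p,1)$, where $p$ is uniform on $\{(j,s,l,\omega_l):l\le m\}$. The calibration state leads to a step-3 state with feature $(e_y,0)$, for a uniform $y$. All step-3 rewards are $1$.

The main coordinates are thus observed often, while the null coordinate is observed only about $n$ times. The next lemma shows that this creates a nearly constant bonus on $X$.

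**Lemma B.3.** *There is an event $\mathcal E'$ of probability at least $0.9$ such that, on $\mathcal E\cap\mathcal E'$, (B.3) holds and every round has the following property. Let $v=(v_y)$ be the estimated values of the wires. For every feature $\psi=(p,1)$ of a state in $X$,*
$$\psi^\top w_3+\beta\|\psi\|_{\Lambda_3^{-1}}=p^\top v+\Gamma+\zeta+O(K^{-1/3}),$$
*where $\zeta$ does not depend on $\psi$, and $|\zeta|\lesssim(\max_yv_y-\min_yv_y+\gamma)\sqrt{d/n}$.*

*Proof.* Let $\tau$ index the $n'=n_++n_-$ visits to $X$. Let $(p_\tau,1)$ be the feature played and $y_\tau$ the wire entered. The vector $M=\sum_\tau(e_{y_\tau}-p_\tau)$ is a martingale in the number of episodes, with $\mathbb E\|M\|_2^2\le n$. Let $\mathcal E'$ be the event that $\|M\|_2\le C\sqrt n$ at all times and the Hoeffding bounds of Step 1 hold. By Doob's inequality, $\Pr(\mathcal E')\ge0.9$.

Put $\nu=n'+\lambda'\asymp n$ and $\bar p=\nu^{-1}\sum_\tau p_\tau$. On the coordinates $y$ and the null coordinate, block inversion gives
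$$(p,z)^\top\Lambda_3^{-1}(p',z')=\frac{zz'}\nu+(p-z\bar p)^\top\Sigma^{-1}(p'-z'\bar p)$$
for arbitrary vectors $(p,z)$ and $(p',z')$. Here, with $n_y$ the calibration counts,
$$\Sigma=\operatorname{diag}(n_y)+\lambda'I+\sum_\tau p_\tau p_\tau^\top-\nu\bar p\bar p^\top\succeq\operatorname{diag}(n_y)\succeq\frac{cK}dI.$$

The vector $w^*=(v,0)$ fits the calibration samples exactly. Hence
$$w_3-w^*=\Lambda_3^{-1}\Big(\sum_\tau(p_\tau,1)(v_{y_\tau}-p_\tau^\top v)-\lambda'w^*\Big).$$
Since $\lambda'\le n$ and $\|v\|_2\le H\sqrt d$, the inversion formula gives
$$\psi^\top w_3=p^\top v+\frac{v^\top M}\nu+O\Big(\frac{Hnd^{3/2}}K\Big),\qquad\beta\|\psi\|_{\Lambda_3^{-1}}=\frac\beta{\sqrt\nu}+O\Big(\frac{\beta\sqrt n\,d}K\Big).$$
Both remainders are $O(K^{-1/3})$ by (2.1).

Set $\zeta=v^\top M/\nu+\beta/\sqrt\nu-\Gamma$. The entries of $M$ sum to zero, so $|v^\top M|\lesssim(\max v-\min v)\sqrt{dn}$. Finally, $|n'-\bar n|\lesssim\sqrt n$ gives $|\beta/\sqrt\nu-\Gamma|\lesssim\gamma/\sqrt n$. ∎

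We work on $\mathcal E\cap\mathcal E'$ from now on. Put $\eta=\gamma\sqrt{d/n}$, and note that $\eta\gtrsim K^{-1/3}$. Let $Z(x)$ be the log-odds of choice $+$ at $x\in X$.

**Step 3: Adding a Ramp.** For $U\subseteq\{1,\dots,m\}$ and $t\in\{1,\dots,m+1\}$, define
$$|\omega_U|=\sum_{l\in U}\omega_l,\qquad\rho_{U,t}(\omega)=\frac{\max\{0,t-|\omega_U|\}}{m+1}.$$
In a *writing round*, the adversary picks, separately for each $j$, a pair $(U,t)$ and a number $\kappa\in[-\gamma,\gamma]$. With $\kappa_-=\max\{\kappa,0\}$ and $\kappa_+=\max\{-\kappa,0\}$, it aims at
$$v_{(j,s,l,b)}=u-\Gamma-\kappa_s\,\frac{t-mb\,\mathbb 1\{l\in U\}}{m+1}.$$
These targets are within $\gamma$ of $u-\Gamma$, so they lie in $[u/2,u]$.

By (B.3) and Lemma B.3, the continuation of choice $s$ at $(j,\omega)$ before clipping is
$$u-\kappa_s\frac{t-|\omega_U|}{m+1}+O(\eta).$$
After clipping at $u$, it is $u-\kappa_s\rho_{U,t}(\omega)+O(\eta)$. The round therefore performs the update
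$$Z(j,\omega)\leftarrow Z(j,\omega)+\alpha\kappa\rho_{U,t}(\omega)+O(\alpha\eta).\tag{B.5}$$

**Step 4: Adding an Arbitrary Function.** Let $P(i)=(-1)^i$ for $0\le i\le m$, and $P(m+1)=P(m+2)=0$. Summation by parts gives, for $0\le i\le m$,
$$P(i)=\sum_{t=1}^{m+1}\big(P(t-1)-2P(t)+P(t+1)\big)\max\{0,t-i\}.$$
So the parity $(-1)^{|\omega_U|}$ is a combination of the ramps $\rho_{U,t}$ whose coefficients have absolute sum at most $4(m+1)^2$.

Let $g:X\to[-1,1]$. By Parseval's identity and Cauchy–Schwarz, the Fourier coefficients of $g(j,\cdot)$ have absolute sum at most $2^{m/2}$. Hence $g(j,\cdot)$ is a combination of $(m+1)2^m$ ramps with absolute coefficient sum at most $4(m+1)^22^{m/2}$.

By (B.5), a ramp with coefficient $\theta$ takes $\lceil|\theta|/(\alpha\gamma)\rceil$ rounds, and all $j$ are handled in parallel. Padding with $\kappa=0$ where needed, the adversary can add $g$ to $Z$, up to a uniform error $O(\alpha\eta W)$, in
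$$W=\Big\lceil(m+1)2^m+\frac{4(m+1)^22^{m/2}}{\alpha\gamma}\Big\rceil$$
rounds.

By (B.4) and $\alpha\beta\le\sqrt d$, we have $\alpha\gamma2^{m/2}\lesssim1$. Thus $W\lesssim\iota^22^{m/2}/(\alpha\gamma)$. Using (B.4) and the last condition in (4.2), we get
$$W\lesssim\frac{\iota^{11/2}\beta}{\alpha H^2\sqrt d}\le\frac L{\sqrt\iota},\qquad\alpha\eta W\lesssim\iota^2\sqrt{\frac{2^md}n}\lesssim\frac1{\sqrt\iota}.\tag{B.6}$$

**Step 5: Reading.** In a reading round, the adversary aims at $u/2$ on all wires with $s=+$, and at $3u/4$ on all wires with $s=-$. Since $N>d/16$, both $\Gamma$ and $|\zeta|$ are $O(H/\iota^3)$. So no continuation on $X$ is clipped, and
$$Q_3(x,+)-Q_3(x,-)=-\frac u4+O(\eta),\qquad V_3(x)=1+\Gamma+\zeta+\frac{3u}4-\frac u4\sigma(Z(x))+O(\eta).\tag{B.7}$$
Each reading round is followed by a round with the two targets exchanged. Together, the two rounds change $Z$ by $O(\alpha\eta)$.

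The adversary repeats the following cycle of $3W$ rounds for as long as a full cycle fits. It computes the current $Z$, adds $g=f-Z$ in $W$ writing rounds, and then performs $W$ of the pairs just described. If $\|g\|_\infty>1$, it stays idle instead.

Initially $Z=0$, so $\|g\|_\infty=1$. By (B.6) and induction, $\|Z-f\|_\infty\lesssim\iota^{-1/2}$ before every reading round and at the end of every cycle. So the idle alternative is never used on $\mathcal E\cap\mathcal E'$.

Since $\sigma(f)=\frac12+(\sigma(1)-\frac12)f$, equation (B.7) becomes
$$V_3(x)=v_0-Af(x)+O(H\iota^{-1/2}),\qquad v_0=1+\Gamma+\zeta+\frac{5u}8\in[0,H].$$
This gives (B.2). By (B.6) at least one cycle fits, so there are $\Omega(L)$ reading rounds. Lemma B.2 yields, with probability at least $1/2$,
$$\mathrm{Regret}(K)\ge cK\min\{1,A\iota^{-3}\}-nH\gtrsim K/\iota^3.\qquad∎$$

## C Proof of Theorem 3.2

Let $\iota'=\log(K/\delta)$ and $\lambda=1$. We use two known results.

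**Lemma C.1 (Zhong and Zhang, 2023).** *Outside an event of probability $\delta/2$, the following holds. If*
$$|\phi^\top w_h^i-\mathbb P_hV_{h+1}^i|\le\beta\|\phi\|_{(\Lambda_h^i)^{-1}}$$
*for all $i$, $h$ and all state-action pairs, then*
$$\mathrm{Regret}(K)\lesssim\frac{HB\log|\mathcal A|}\alpha+\alpha H^3K+\sqrt{H^3K\iota'}+\beta H\sqrt{dK\iota'}+dBH^2\iota'.$$

This collects their bounds on the policy optimization error, the reward mismatch and the sum of bonuses (their §4 and Appendix A), before parameter values are substituted. Those arguments hold pathwise, apart from one use of the Azuma–Hoeffding inequality, so they apply to adaptive rewards. An incomplete last batch adds at most $BH$.

**Lemma C.2 (Jin et al., 2020, Lemma D.4).** *Fix $h$, and a class $\mathcal V$ of functions bounded by $b$ in absolute value, with sup-norm covering number $\mathcal N_\varepsilon$. With probability at least $1-\delta'$, for all $i$ and $V\in\mathcal V$,*
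$$\Big\|\sum_\tau\phi_h^\tau\big(V(x_{h+1}^\tau)-\mathbb P_hV(x_h^\tau,a_h^\tau)\big)\Big\|_{(\Lambda_h^i)^{-1}}^2\le4b^2\Big(\frac d2\log(K+1)+\log\frac{\mathcal N_\varepsilon}{\delta'}\Big)+8K^2\varepsilon^2.$$

A direct cover costs about $d^2$ per batch, because each batch has its own covariance matrix. We split each value function into a part that uses few matrices and a remainder of size $O(H/\sqrt d)$.

**Two Function Classes.** For each step $h$, let $\mathcal V_s$ consist of the functions
$$x\mapsto\Big\langle Q^i(x,\cdot),\ \operatorname{softmax}\Big(\alpha\sum_{j<i}Q^j(x,\cdot)\Big)\Big\rangle,\qquad i\le L+1,$$
where
$$Q^j=[\phi^\top\theta^j]_0^1+\big[\phi^\top w^j+\beta\|\phi\|_{(M^j)^{-1}}\big]_0^{H-h}.$$
Here $\|\theta^j\|_2\le\sqrt d$ and $\|w^j\|_2\le HK$, and the matrices $M^j\succeq I$ take at most $s$ distinct values. For rewards fixed in advance, replace the first term of $Q^j$ by the fixed function $\bar r_h^{\,j-1}$. In either case $V_h^i\in\mathcal V_{L+1}$.

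Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. So changing every $Q^j$ by at most $\varepsilon$ changes the value function by at most
$$\varepsilon(1+2\alpha LH)\le3\varepsilon\sqrt L.\tag{C.1}$$
Discretize the vectors and the $s$ inverse matrices, and record which matrix each batch uses. This gives
$$\log\mathcal N_{1/(4K)}(\mathcal V_s)\lesssim(Ld+sd^2)\log(K(1+\beta)).$$

Let $\epsilon=(dL)^{-1/2}$ and $s=\lceil Cd\iota/\epsilon\rceil$. Since $L\asymp\sqrt K/d$ and $K\ge d^{20}$, we have $sd^2\lesssim Ld$. Apply Lemma C.2 at every step, with $\varepsilon=1/K$, to the two classes
$$\mathcal V_s\qquad\text{and}\qquad\{V-V':V\in\mathcal V_{L+1},\ V'\in\mathcal V_s,\ \|V-V'\|_\infty\le3H/\sqrt d\}.$$
The first has bound $H$ and log-covering number $\tilde O(Ld)$. The second has bound $3H/\sqrt d$ and log-covering number $\tilde O(Ld^2)$. So with probability at least $1-\delta/2$, the norm in Lemma C.2 is at most
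$$O\Big(H\sqrt{Ld\log(K(1+\beta)/\delta)}\Big)\le\beta/6\tag{C.2}$$
for both classes at all steps. The last inequality uses $Ld\le\sqrt K$ and a large constant in $\beta$.

**Backward Induction.** On this event, we claim that for all $i$ and $h$,
$$|\phi^\top w_h^i-\mathbb P_hV_{h+1}^i|\le\frac\beta2\|\phi\|_{(\Lambda_h^i)^{-1}}.\tag{C.3}$$
At $h=H$ the left side is zero. Assume (C.3) at step $h+1$.

Set $M^1=I$. Let $M^j=M^{j-1}$ if $\Lambda_{h+1}^j\preceq(1+\epsilon)M^{j-1}$, and $M^j=\Lambda_{h+1}^j$ otherwise. Each change multiplies the determinant by at least $1+\epsilon$, and the determinant never exceeds $(K+1)^d$. So there are at most $s$ distinct matrices. Moreover, $M^j\preceq\Lambda_{h+1}^j\preceq(1+\epsilon)M^j$.

Replacing $\Lambda_{h+1}^j$ by $M^j$ in the bonus raises a bonus $\Gamma$ by at most $\epsilon\Gamma/2$. By the induction hypothesis, $\phi^\top w_{h+1}^j\ge-\Gamma/2$. If $\Gamma\ge2H$, both continuations are at the ceiling. Otherwise they differ by at most $\epsilon H$. By (C.1), $V_{h+1}^i$ is therefore within $3\epsilon H\sqrt L=3H/\sqrt d$ of a member of $\mathcal V_s$.

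Thus $V_{h+1}^i$ is a sum of one function from each class. The usual ridge decomposition bounds the left side of (C.3) by $\|\phi\|_{(\Lambda_h^i)^{-1}}$ times the sum of the two norms in (C.2) and $\|\int V_{h+1}^i\,d\mu_h\|_2$. The last quantity is at most $H\sqrt d\le\beta/6$. This proves (C.3).

**Conclusion of the Proof.** Lemma C.1 now applies with probability at least $1-\delta$. For our tuning,
$$\frac{HB}\alpha\asymp\alpha H^3K\asymp\frac{H^2K}{\sqrt L}\asymp\sqrt dH^2K^{3/4},\qquad\beta H\sqrt{dK\iota'}\asymp\sqrt dH^2K^{3/4}\iota'.$$
The other two terms are no larger, by (2.1). ∎
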